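\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption A}
\numberwithin{equation}{section}

\begin{document}

\title{No Step Size Rule Accelerates the Projected Subgradient Method: Tight Lower Bounds in Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the projected subgradient method for nonsmooth convex problems and ask how much can be gained by spectral coefficients, line searches, or any other way of choosing step sizes and subgradients. The classical lower bounds leave this open in every fixed dimension, where $O(\log(1/\varepsilon))$ oracle calls suffice to reach accuracy $\varepsilon$. We prove that the worst-case gain is at most a constant factor, already in $\mathbb{R}^4$. On the product of an interval and an ellipsoid we construct problems on which every run of the method needs at least of order $\varepsilon^{-2}$ iterations. This holds even if the steps, the subgradients and a final averaging are chosen with full knowledge of the problem. We obtain matching bounds for strongly convex and sharp problems as well, and a single problem on which every run has error at least of order $K^{-1/2}(\log K)^{-7/2}$ after any number $K$ of iterations. With the usual subgradient, the bound $\varepsilon^{-2}$ holds for a hinge loss problem with six data points in the plane.
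\end{abstract}

\section{Introduction}\label{sec1}

{\bf The problem.} We study
\begin{equation}\label{prob}
\min_{x\in\Omega} f(x),
\end{equation}
where $\Omega\subseteq\mathbb{R}^n$ is closed and convex and $f:\mathbb{R}^n\to\mathbb{R}$ is convex, but not necessarily differentiable. The projected subgradient method moves along a negative subgradient and projects the result onto $\Omega$. Suppose that the subgradients are bounded by $G$ and that the initial point is within distance $R$ of a solution. Then the classical step sizes reach accuracy $\varepsilon$ in $(GR/\varepsilon)^2$ iterations \cite{polyak,shor}. Our question is whether better step sizes, or better subgradients, can improve the order of this bound.

{\bf Spectral coefficients and line search.} The SPS and LS-SPS methods of Kreji\'c, Krklec Jerinki\'c and Ostoji\'c \cite{sps} scale the subgradient by a Barzilai--Borwein coefficient \cite{bb}, and LS-SPS adds a nonmonotone line search. The AN-SPS method of Krklec Jerinki\'c and Ostoji\'c \cite{ansps} develops this approach further. Its implementation also searches the subdifferential for a descent direction. The authors expect a substantial speed-up from these devices. They also state a complexity bound of order $\varepsilon^{-1}$, conditional on the acceptance of full steps \cite[Theorem 3.5]{ansps}.

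The smooth case gives reason for such hopes. There, step sizes alone improve the worst-case rate of the gradient method \cite{silver}. They give nearly exponential gains on problems with a few separated scales \cite{bsls} or with fourth-order growth \cite{ddj}. All these results use occasional very long steps, so a negative answer has to cover steps of any length.

{\bf Known lower bounds.} For general first-order methods, the error $GR/\sqrt{K+1}$ after $K$ iterations is optimal if $n\geq K+1$ \cite{ny,dt}; see \cite{zg} for a recent characterization of the optimal methods. Wang \cite{wang} obtains lower bounds under error bound conditions, again for $n\geq K+1$. These arguments hide information from the method. They cannot work in a fixed dimension, where cutting-plane methods need only $O(\log(1/\varepsilon))$ oracle calls \cite{ny}.

The negative results in low dimension that we know of concern particular rules. They include exact line search \cite{wolfe}, Armijo--Wolfe line search \cite{asl}, geometric steps and relaxation steps \cite{goffin77,goffin82}, and the last iterate under constant steps \cite{beretta}. From the older of these works we take the idea of a narrow valley. A valley is not enough by itself. A method may make progress by a very long step and then return, or it may land exactly on the valley floor and select a subgradient that points along it. Our constructions remove both possibilities.

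{\bf Contributions.} To our knowledge, the bounds below are the first of the optimal order in a fixed dimension that cover all step size rules.
\begin{itemize}
\item[i)] In $\mathbb{R}^4$, no choice of step sizes, subgradients and averaging weights improves the order $\varepsilon^{-2}$. The choices may depend on the whole problem, including its solution (Theorem \ref{main}).
\item[ii)] The same is true of the classical rates for strongly convex problems, sharp problems, and problems with growth of order $p\geq2$. In each class Polyak's step size is optimal up to constant factors (Theorem \ref{main}).
\item[iii)] One fixed problem is hard for all runs and all accuracies, up to a logarithmic factor (Theorem \ref{single}).
\item[iv)] With the usual subgradient, the bound $\varepsilon^{-2}$ holds for hinge loss over a ball, a test problem of \cite{ansps}, with six data points in $\mathbb{R}^2$ (Theorem \ref{hinge}).
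\item[v)] Without constraints, it holds in $\mathbb{R}^3$ for every deterministic rule based on line searches, exact or not (Theorem \ref{uncon}).
\end{itemize}

{\bf Paper organization.} Section \ref{sec2} describes the class of methods and recalls the upper bounds. Section \ref{sec3} contains the main results, and Section \ref{sec4} treats hinge loss and unconstrained problems. Conclusions are drawn in Section \ref{sec5}. Two proofs are given in the Appendix (Section \ref{sec6}).

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the orthogonal projection onto $\Omega$, and $\partial f$ for the subdifferential of $f$ on $\mathbb{R}^n$. A solution of \eqref{prob} is denoted by $x^*$ and the optimal value by $f^*$. A superscript $+$ marks a quantity after one iteration. The symbols $\underline{c}$ and $\bar c$ stand for positive absolute constants, which we do not try to optimize.

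\section{The Method}\label{sec2}

The following framework leaves every choice in the method free.

\medskip
\noindent{\bf Algorithm 1: PS} ({\bf P}rojected {\bf S}ubgradient Method)
\begin{itemize}
\item[\textbf{S0}] \textit{Initialization.} Take $x_0\in\Omega$ and $k=0$.
\item[\textbf{S1}] \textit{Search direction.} Take any $g_k\in\partial f(x_k)$.
\item[\textbf{S2}] \textit{Step size.} Take any $t_k\geq0$.
\item[\textbf{S3}] \textit{Main update.} Put $x_{k+1}=P_\Omega(x_k-t_kg_k)$, increase $k$ by one and return to \textbf{S1}.
\end{itemize}

We call any sequence that can be obtained in this way a \emph{run}. AN-SPS produces a run whenever its sample functions coincide with $f$, with $t_k=\alpha_k\zeta_k/q_k$ in the notation of \cite{ansps}. This is so for all spectral coefficients, safeguards and nonmonotone rules. For given $f$, $\Omega$ and $x_0$, define
\begin{equation}\label{eK}
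e_K=\inf\big\{f(\bar x)-f^*\;:\;\{x_k\}\text{ is a run},\ \bar x\in\operatorname{conv}\{x_0,\ldots,x_K\}\big\}.
\end{equation}
A lower bound on $e_K$ applies to the last iterate, the best iterate and all weighted averages, under every deterministic or randomized rule.

Upper bounds come from Polyak's step $t_k=(f(x_k)-f^*)/\|g_k\|^2$, which satisfies \cite{polyak}
\begin{equation}\label{pol}
\|x_{k+1}-x^*\|^2\leq\|x_k-x^*\|^2-(f(x_k)-f^*)^2/G^2.
\end{equation}
Summation gives $e_K\leq GR/\sqrt{K+1}$. Suppose in addition that
\begin{equation}\label{growth}
f(x)-f^*\geq\mu\|x-x^*\|^p,\qquad x\in\Omega.
\end{equation}
For $p=1$ (the sharp case), \eqref{pol} gives $e_K\leq GR(1-\mu^2/G^2)^{K/2}$. For $p>1$ it gives $\|x_k-x^*\|^2=O(k^{-1/(p-1)})$, and summation over $K/2\leq k\leq K$ then yields $e_K=O(K^{-p/(2p-2)})$. In particular, $e_K=O(1/K)$ for strongly convex problems.

\section{Complexity analysis}\label{sec3}

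In this section we show that these rates cannot be improved. We use one feasible set throughout. Consider the ellipsoid
$$E=\{w\in\mathbb{R}^3: 2w_1^2+w_2^2+(w_3-1)^2\leq1\}=\{w:\|w\|^2+w_1^2\leq2w_3\}$$
and a punctured cap of its boundary,
$$\Sigma=\{w:\|w\|^2+w_1^2=2w_3,\ 0<\|w\|\leq1/2\}.$$
Note that $\|w\|\leq2$ on $E$. We write $x=(s,w)$ and fix
$$\Omega=[0,1]\times E\subset\mathbb{R}^4,\qquad x_0\in\{1\}\times\Sigma,\qquad \eta_0=10^{-5}.$$
A function $f:\mathbb{R}^4\to\mathbb{R}$ is called \emph{admissible} if it is convex, its subgradients at points of $\Omega$ have norm at most $13$, and $x^*=0$ is its only minimizer on $\Omega$. Thus $G=13$ and $R\leq2$ in the two main results below.

\begin{theorem}\label{main}
Let $\Omega$ and $x_0$ be as above.
\begin{itemize}
\item[a)] For every $K\geq1$ there is an admissible $f$ with $e_K\geq\underline{c}/\sqrt K$.
\item[b)] For every $p\geq2$ there are $\mu_p,\underline{c}_p>0$ such that, for every $K\geq1$, some admissible $f$ satisfies \eqref{growth} with $\mu=\mu_p$ and has
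$$e_K\geq\underline{c}_p\,K^{-p/(2p-2)}.$$
For $p=2$ this function is strongly convex with modulus $\eta_0/3$.
\item[c)] For every $\mu\in(0,\eta_0]$ some admissible $f$ satisfies \eqref{growth} with $p=1$ and has
$$e_K\geq\underline{c}\,\mu\,(1-\bar c\mu^2)^K\quad\text{for all }K\geq1,$$
where $\bar c=3\cdot10^5$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{single}
There is one admissible $f$ such that
$$e_K\geq\frac{\underline{c}}{\sqrt K\,(\log K)^{7/2}}\quad\text{for all }K\geq2.$$
\end{theorem}

The objectives are narrow valleys along the $s$-axis, and the proofs have two parts. We first construct a cross-section whose minimizer $w=0$ can be approached but never reached. We then tilt the walls of the valley so that the progress of a long step is lost on the way back.

\medskip
{\bf The cross-section.} Define
\begin{equation}\label{h}
h(w)=\|w\|+5w_3+\frac{\|w\|^2}{100}+\delta q(w),\qquad
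q(w)=\frac{w_1w_2\,(8w_3-4\|w\|^2-3w_1^2-w_2^2)}{\|w\|^2},
\end{equation}
with $q(0)=0$. The constant $\delta>0$ is fixed by the next lemma, whose routine proof is in the Appendix.

\begin{lemma}\label{lemh}
There is $\delta>0$ such that $h$ is strongly convex on $\mathbb{R}^3$ with modulus $1/100$ and, for $0<\|w\|\leq2$,
\begin{equation}\label{gradh}
\nabla h(w)=\frac{w}{\|w\|}+(0,0,5)+b(w),\quad\|b(w)\|\leq\frac1{10},\qquad h(w)\geq\frac{\|w\|}{2}+5w_3.
\end{equation}
\end{lemma}

The term $\delta q$ makes every step pass beside the $w_3$-axis. For this, the derivative of $h$ with respect to the angle around that axis must not vanish. On a horizontal circle around the axis this is impossible, since the derivative integrates to zero. However, the iterates stay on $\Sigma$, which contains no such circle.

\begin{proposition}\label{cross}
Let $w\in\Sigma$, $\tau\geq0$ and $w^+=P_E(w-\tau\nabla h(w))$. Then $w^+\in\Sigma$ and
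\begin{equation}\label{rplus}
\|w^+\|\geq\|w\|-7\tau,\qquad \|w^+\|\geq\frac{\min\{\tau,1\}}{25}-\|w\|.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $\tau>0$. Put $g=\nabla h(w)$, so that $\|g\|\leq6.1$. An outward normal of $E$ at a boundary point $w$ is $\nu(w)=(2w_1,w_2,w_3-1)$. On $\Sigma$ we have
\begin{equation}\label{onS}
0<w_3\leq\|w\|^2\leq\frac{\|w\|}2\leq\frac14,\qquad \|(w_1,w_2)\|\geq\frac{\sqrt3}{2}\|w\|,\qquad \frac34\leq\|\nu(w)\|\leq2,
\end{equation}
and $w^T\nu(w)=w_3$.

First, \eqref{gradh} and \eqref{onS} give
$$g^T\nu(w)\leq\frac{w_3}{\|w\|}+5(w_3-1)+\frac15<0.$$
Hence $w-\tau g\notin E$, and $w^+$ lies on the boundary of $E$. So
\begin{equation}\label{kkt}
w-\tau g-w^+=\lambda\nu(w^+)\quad\text{for some }\lambda\geq0.
\end{equation}

Next we show that $\|w^+\|\leq1/2$. Since $0\in E$, the projection inequality gives
$$\|w^+\|^2\leq w^Tw^+-\tau g^Tw^+.$$
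Moreover, $w_3^+\geq\|w^+\|^2/2$ implies
$$g^Tw^+\geq5w_3^+-1.1\|w^+\|\geq\|w^+\|\,(2.5\|w^+\|-1.1).$$
If $\|w^+\|>1/2$, then $g^Tw^+>0$, and so $\|w^+\|\leq\|w\|\leq1/2$, a contradiction.

Now we show that $w^+\neq0$. Let $D=w_1\partial_2-w_2\partial_1$ be the angular derivative. It annihilates $\|w\|$ and $w_3$, while
$$D(w_1w_2)=w_1^2-w_2^2,\qquad D(3w_1^2+w_2^2)=-4w_1w_2.$$
Therefore
$$\|w\|^2\,Dq(w)=(w_1^2-w_2^2)(8w_3-4\|w\|^2-3w_1^2-w_2^2)+4w_1^2w_2^2.$$
On $\Sigma$ we have $8w_3-4\|w\|^2=4w_1^2$, so the right-hand side equals $(w_1^2-w_2^2)^2+4w_1^2w_2^2$. Thus
\begin{equation}\label{twist}
w_1g_2-w_2g_1=\delta\,Dq(w)=\delta\,\frac{(w_1^2+w_2^2)^2}{\|w\|^2}>0.
\end{equation}
If $w^+=0$, then \eqref{kkt} gives $(w_1,w_2)=\tau(g_1,g_2)$, which contradicts \eqref{twist}. We conclude that $w^+\in\Sigma$.

The first inequality in \eqref{rplus} follows from $\|w^+-w\|\leq\tau\|g\|$. For the second, note that $\lambda\|\nu(w^+)\|$ is the distance from $w-\tau g$ to $E$. It is at most $6.1\tau$, so $\lambda\leq8.5\tau$. Also $\|(g_1,g_2)\|\geq\sqrt3/2-1/10\geq3/4$. The first two components of \eqref{kkt} now give
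$$\tfrac34\tau\leq\|w\|+(1+17\tau)\|w^+\|.$$
Hence $\|w^+\|\geq\frac{3\tau}{4(1+17\tau)}-\|w\|\geq\frac{\min\{\tau,1\}}{24}-\|w\|$.
\end{proof}

{\bf The valley.} All objectives in this section have the form
\begin{equation}\label{f}
f(s,w)=\varphi(s)+h(w)+\sum_{j\in J}\max\{0,\ a_jh(w)-500\,\eta_js\},
\end{equation}
where $J=\{0,1\}$ or $J=\{0,1,2,\ldots\}$. The function $\varphi$ is the height of the valley floor. Each term of the sum becomes active at some distance from the floor and pushes $s$ away from the solution.

\begin{assumption}\label{A}
The function $\varphi:\mathbb{R}\to\mathbb{R}$ is convex and differentiable, $\varphi(0)=0$, and $0<\varphi'\leq\eta_0$ on $(0,3]$. The numbers $a_j,\eta_j$ are positive, $\eta_j$ is nonincreasing in $j$, and
$$a_0=\frac12,\qquad\sum_{j\in J}a_j\leq1,\qquad c_j:=\frac{1000\,\eta_j}{a_j}\leq\frac1{50}.$$
\end{assumption}

Under Assumption A\ref{A} we have $\sum_j500\eta_j\leq1/100$. Thus $f(s,w)=F(s,h(w))$, where $F$ is finite and convex and has slopes in $[1,2]$ in its second argument. In particular $f$ is convex. By the chain rule, every subgradient at a point $(s,w)$ with $w\neq0$ has the form
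\begin{equation}\label{sub}
(g_s,\ \sigma\nabla h(w)),\qquad1\leq\sigma\leq2.
\end{equation}
Every term of the sum in \eqref{f} is nonincreasing in $s$. Therefore
\begin{equation}\label{gs}
g_s\leq\varphi'(s),\qquad\text{and}\qquad g_s\leq\varphi'(s)-500\eta_j\ \text{ if }\ a_jh(w)>500\eta_js.
\end{equation}
The subgradients of $f$ on $\Omega$ have norm at most $2\cdot6.1+0.02<13$. Finally, $f(0)=0$, and on $\Omega$
\begin{equation}\label{flow}
f(x)\geq\varphi(s)+\tfrac12\|w\|+5w_3\geq\varphi(s+\|w\|)\geq\varphi(\|x\|).
\end{equation}
So $f$ is admissible and $f^*=0$.

The following elementary lemma accounts for one step. In it, $r$ stands for the distance from the floor.

\begin{lemma}\label{step}
Let $\eta,c>0$ satisfy $\gamma:=25\eta c\leq1/10$, let $\tau\geq0$, and put
$$U(s,r)=s+25\eta(r-cs)=(1-\gamma)s+25\eta r.$$
\begin{itemize}
\item[a)] If $s^+\geq s+200\eta\tau$ and $r^+\geq r-7\tau$, then $U(s^+,r^+)\geq U(s,r)$.
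\item[b)] If $r\leq cs$, $s^+\geq s-\eta\tau$ and $r^+\geq\tau/25-r$, then $U(s^+,r^+)\geq(1-2\gamma)s$.
\end{itemize}
\end{lemma}

\begin{proof}
In case a), $U$ increases by at least $(180-175)\eta\tau$. In case b),
$$U(s^+,r^+)\geq(1-\gamma)(s-\eta\tau)+\eta\tau-25\eta cs\geq(1-2\gamma)s.\qedhere$$
\end{proof}

Neither conclusion depends on $\tau$, which is what allows steps of any length. For the function \eqref{f}, put $\gamma_j=25\eta_jc_j\leq\eta_0/2$ and define
$$U_j(x)=s+25\eta_j(\|w\|-c_js),\qquad V(x)=\max\Big\{s,\ \sup_{j\in J}U_j(x)\Big\},\qquad\bar v=\frac{\eta_0}{2}.$$
Roughly, $V$ is the position along the valley plus the cost of returning to the floor.

\begin{proposition}\label{pot}
Suppose that Assumption A\ref{A} holds. Let $x=(s,w)\in[0,1]\times\Sigma$ and $x^+=P_\Omega(x-tg)$, where $g\in\partial f(x)$ and $t\geq0$. Then $x^+\in[0,1]\times\Sigma$ and
$$V(x^+)\geq\min\{\bar v,\ (1-3\gamma_j)V(x)\}\quad\text{for every }j\in J\text{ with }\eta_j\geq\varphi'(s).$$
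\end{proposition}

\begin{proof}
Write $g$ as in \eqref{sub} and put $\tau=\sigma t\in[t,2t]$. Then
$$s^+=P_{[0,1]}(s-tg_s),\qquad w^+=P_E(w-\tau\nabla h(w)),$$
and $w^+\in\Sigma$ by Proposition \ref{cross}. Let $r=\|w\|$ and $r^+=\|w^+\|$.

We may assume that $V(x^+)<\bar v$. Then $s^+<1$, which implies $s^+\geq s-tg_s$. Also $25\eta_0r^+\leq U_0(x^+)<\bar v$, which implies $r^+<1/50$. Take any $i\leq j$, so that $\eta_i\geq\varphi'(s)$. There are two cases.

1) Let $r>c_is$. Then $a_ih(w)\geq a_ir/2>500\eta_is$, and \eqref{gs} gives $s^+\geq s+499\eta_it\geq s+200\eta_i\tau$. By \eqref{rplus} and Lemma \ref{step}a),
$$U_i(x^+)\geq U_i(x).$$

2) Let $r\leq c_is$. Then $U_i(x)\leq s$ and $r\leq1/50$. We must have $\tau\leq1$, since otherwise \eqref{rplus} would give $r^+\geq1/50$. Moreover, $s^+\geq s-\eta_i\tau$ by \eqref{gs}. By \eqref{rplus} and Lemma \ref{step}b),
$$U_i(x^+)\geq(1-2\gamma_i)s\geq U_i(x)-2\gamma_is.$$

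For $i=j$, both cases yield
$$V(x^+)\geq U_j(x)-2\gamma_js=(s+25\eta_jr)-3\gamma_js.$$
The bracket is at least $s$, and at least $U_i(x)$ for every $i\geq j$. For $i<j$, either $U_i(x)\leq s$, or case 1) applies and $U_i(x)\leq V(x^+)$. Hence $V(x^+)\geq V(x)-3\gamma_js$, and the result follows from $s\leq V(x)$.
\end{proof}

It remains to pass from $V$ to the error of an arbitrary average.

\begin{lemma}\label{hull}
Suppose that Assumption A\ref{A} holds and that every run satisfies $V(x_k)\geq v$ for $k=0,\ldots,K$, where $0<v\leq1$. Then
$$e_K\geq\min\{\varphi(v'),\ (v-v')^2\}\quad\text{for all }v'\in[0,v].$$
\end{lemma}

\begin{proof}
On $\Omega$ we have $V(x)\leq s+\|w\|\leq s+\sqrt{2w_3}$. The last expression is concave, so it is at least $v$ at every point $\bar x=(\bar s,\bar w)$ of the convex hull of the iterates. If $\bar s\geq v'$, then $f(\bar x)\geq\varphi(v')$ by \eqref{flow}. Otherwise $2\bar w_3\geq(v-v')^2$, and $f(\bar x)\geq5\bar w_3\geq(v-v')^2$.
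\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We take $J=\{0,1\}$, $a_0=a_1=1/2$ and $\eta_1\in(0,\eta_0]$. Then $c_1=2000\eta_1\leq1/50$ and $\gamma_1=5\cdot10^4\eta_1^2$. Note that $V(x_0)\geq1$.

c) Let $\varphi(s)=\mu s$ and $\eta_1=\mu$. The growth condition follows from \eqref{flow}. Proposition \ref{pot} applies with $j=1$ at every iteration, so
$$V(x_k)\geq v:=\bar v(1-3\gamma_1)^K,\qquad k\leq K.$$
Lemma \ref{hull} with $v'=v/2$ gives
$$e_K\geq\frac{\mu v^2}4\geq\frac{\bar v^2}{4}\,\mu\,(1-6\gamma_1)^K,$$
and $6\gamma_1=3\cdot10^5\mu^2$.

a) Apply c) with $\mu=\eta_0/\sqrt K$. Then $(1-6\gamma_1)^K\geq1-6\gamma_1K\geq1/2$.

b) Let
$$\varphi(s)=\mu_p|s|^p,\qquad\mu_p=\frac{\eta_0}{p\,3^{p-1}},\qquad\eta_1=\frac{\eta_0}{\sqrt K},\qquad d=\eta_0K^{-1/(2p-2)}.$$
Assumption A\ref{A} holds, and the growth condition follows from \eqref{flow}. For $p=2$, the function $\varphi(s)+h(w)$ is strongly convex with modulus $\eta_0/3$, and hence so is $f$.

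We claim that $V(x_k)\geq\frac d2(1-3\gamma_1)^k$ for all $k$. If $s_k>d$, Proposition \ref{pot} with $j=0$ gives $V(x_{k+1})\geq d/2$. If $s_k\leq d$, then $\varphi'(s_k)\leq\eta_0d^{p-1}\leq\eta_1$, and Proposition \ref{pot} applies with $j=1$. Since $d/2\leq\bar v$, the claim follows by induction. Thus $V(x_k)\geq d/4$ for $k\leq K$, and Lemma \ref{hull} gives
$$e_K\geq\min\{\mu_p(d/8)^p,\ (d/8)^2\}=\mu_p(\eta_0/8)^p\,K^{-p/(2p-2)}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{single}]
Let $J=\{0,1,2,\ldots\}$ and
$$a_j=\frac1{2(j+1)^2},\qquad\eta_j=\eta_04^{-j},\qquad\varphi(s)=\eta_0\int_0^s4^{-\bar v/u}\,du\quad(s>0),$$
with $\varphi(s)=0$ for $s\leq0$. Then $c_j=(j+1)^24^{-j}/50\leq1/50$, so Assumption A\ref{A} holds. Moreover,
$$3\gamma_j=\tfrac32\eta_0(j+1)^216^{-j}\leq\frac1{j+2}.$$
Put $u_k=V(x_k)/\bar v$. If $i$ is an integer with $0\leq i\leq1/u_k$, then $s_k\leq V(x_k)$ implies $\varphi'(s_k)\leq\eta_i$. For every such $i$, Proposition \ref{pot} gives
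\begin{equation}\label{urec}
u_{k+1}\geq\min\{1,\ (1-3\gamma_i)u_k\}.
\end{equation}

Fix $j\geq1$. If $u_k>1/j$, take $i=\lfloor1/u_k\rfloor\leq j-1$. Then $u_k>1/(i+1)$, and \eqref{urec} gives $u_{k+1}\geq1/(i+2)\geq1/(j+1)$. If $u_k\leq1/j$, take $i=j$ to obtain $u_{k+1}\geq u_k-3\gamma_j/j$. By induction,
$$u_k\geq\frac1{j+1}-\frac{3\gamma_jk}{j}\quad\text{for all }k.$$
For $k\leq16^j/j^3$, the subtracted term is at most $\frac32\eta_0(j+1)^2/j^4\leq\frac1{(j+1)(j+2)}$, and so $u_k\geq1/(j+2)$.

We apply Lemma \ref{hull} with $v=\bar v/(j+2)$ and $v'=\bar v/(j+3)$. Integrating $\varphi'$ over $[\bar v/(j+4),v']$ only, we get
$$\varphi(v')\geq\frac{\eta_0\bar v\,4^{-j-4}}{(j+3)(j+4)},\qquad\text{while}\qquad(v-v')^2\geq\frac{\bar v^2}{(j+3)^4}.$$
Hence $e_K$ is at least a constant times $4^{-j}j^{-2}$ whenever $K\leq16^j/j^3$. Given $K\geq2$, let $j$ be the least positive integer with this property. Then $16^j\leq16Kj^3$ and $j=O(\log K)$. The result follows from $4^{-j}j^{-2}\geq\frac14K^{-1/2}j^{-7/2}$.
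\end{proof}

Some logarithmic factor is necessary in Theorem \ref{single}, because \eqref{pol} implies $\sum_Ke_K^2\leq G^2R^2$ for every fixed problem.

We can now return to the bound of order $\varepsilon^{-1}$ in \cite[Theorem 3.5]{ansps}. AN-SPS has $\alpha_k\leq C_2/k$, so accepting full steps up to iteration $K$ requires $C_2\geq K$. The constant in that bound grows with $C_2$, and hence depends on $\varepsilon$. Theorem \ref{single} shows that no analysis or tuning can remove this dependence. For a finite sum whose terms all equal the function of that theorem, no version of the method has complexity $O(\varepsilon^{-a})$ with $a<2$, whatever the sampling strategy.

\section{Hinge loss and unconstrained problems}\label{sec4}

The curvature of $E$ served to make every choice of subgradients useless. Under natural restrictions on these choices, the same kind of valley gives lower bounds on simpler sets. We begin with the problem
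\begin{equation}\label{svm}
\min_{\|x\|\leq3/2}f(x)=\frac1N\sum_{i=1}^N\max\{0,\ 1-z_ix^T\xi_i\},
\end{equation}
with attributes $\xi_i$ and labels $z_i\in\{-1,1\}$. Up to scaling, this is the second test problem of \cite{ansps}. By a \emph{usual subgradient} we mean $-\frac1N\sum_i\theta_iz_i\xi_i$, where $\theta_i=1$ if $z_ix^T\xi_i<1$, $\theta_i=0$ if $z_ix^T\xi_i>1$, and $\theta_i$ is either $0$ or $1$ in case of equality.

\begin{theorem}\label{hinge}
For every $K\geq100$ there is a problem \eqref{svm} with $n=2$, $N=6$ and $\|\xi_i\|\leq1.1$ with the following property. Every run from $x_0=0$ with usual subgradients and arbitrary step sizes satisfies
$$f(\bar x)-f^*\geq\frac1{500\sqrt K}\quad\text{for all }\bar x\in\operatorname{conv}\{x_0,\ldots,x_K\}.$$
\end{theorem}

\begin{proof}
Put $\eta=1/(10\sqrt K)\leq1/100$ and $c=6\eta$. The points with label $1$ are
$$\xi_1=(0,1),\qquad\xi_2=\frac{(c,1)}{1+c},\qquad\xi_3=\frac{(-c,1)}{1-c},$$
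and those with label $-1$ are $\xi_4=\xi_5=\xi_6=(5\eta/3,\,1/2)$. The last three losses are positive on the whole ball. We use the isometric coordinates $x=(1-s,1-y)$, in which the center of the ball is $(s,y)=(1,1)$. The point $(s,y)=(0,0)$ is feasible, so
$$6(f(x)-f^*)\geq F(s,y):=\max\{0,y\}+\frac{\max\{0,y+cs\}}{1+c}+\frac{\max\{0,y-cs\}}{1-c}-5\eta s-\frac32y.$$
Up to the factor $1/6$, which we absorb into the step size, a usual subgradient has components
$$g_s=\frac{\theta_2c}{1+c}-\frac{\theta_3c}{1-c}-5\eta,\qquad g_y=\theta_1+\frac{\theta_2}{1+c}+\frac{\theta_3}{1-c}-\frac32.$$
Since $c\leq0.06$, we always have $g_s\leq\eta$ and $0.4\leq|g_y|\leq1.6$. The combination $\theta_2=1$, $\theta_3=0$ requires $|y|\leq cs$. Hence $g_s\leq-5\eta$ whenever $|y|>cs$.

Let $\gamma=15\eta^2$, $U=(1-\gamma)s+\frac52\eta|y|$ and $V=\max\{s,U\}$. Consider a step of size $t$, before the projection. If $|y|>cs$, then $V=U$, and $U$ increases by at least $t\eta(5(1-\gamma)-4)\geq0$. If $|y|\leq cs$, then $V=s$, and the new value of $U$ is at least
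$$(1-\gamma)(s-t\eta)+\tfrac52\eta(0.4t-cs)\geq(1-2\gamma)s.$$
The projection moves a point along the segment toward the center. The function $V$ is the maximum of three linear forms, each of which is at least $1/2$ at the center. Therefore the projection cannot take a value $V$ below $\min\{V,1/2\}$. By induction,
$$V(x_k)\geq\tfrac12(1-30\eta^2)^k\geq0.35,\qquad k\leq K.$$

On the ball we have $|s|,|y|\leq5/2$, and so $V\leq s+0.07$. Hence $s\geq1/4$ at the iterates, and also on their convex hull. Finally, the linear minorants of $F$ with $\theta_2=1$, $\theta_3=0$ and $\theta_1\in\{0,1\}$ give, for $s\geq1/4$,
$$F(s,y)\geq\Big(\frac c{1+c}-5\eta\Big)s+0.4|y|\geq\frac{\eta}{8}.$$
Thus $f(\bar x)-f^*\geq\eta/48=1/(480\sqrt K)$.
\end{proof}

Next, let $\Omega=\mathbb{R}^n$. We allow all subgradients again, but the rule now has to learn about $f$. A \emph{probe} of a line returns the values and the full subdifferentials of $f$ at all points of that line. A \emph{line search rule} makes finitely many probes in each iteration, one of which contains $x_k$, and then selects $g_k$ and $t_k$. The lines may have any position and direction. All decisions are deterministic functions of the answers received so far. This covers exact line search, steepest descent directions, Barzilai--Borwein coefficients and nonmonotone acceptance tests.

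\begin{theorem}\label{uncon}
For every $K\geq1$ and every line search rule started at $x_0=(1,0,0)$, there is a convex $5$-Lipschitz function $f$ on $\Omega=\mathbb{R}^3$ with $\|x_0-x^*\|\leq2$ and
$$\min_{k\leq K}f(x_k)-f^*\geq\underline{c}/\sqrt K.$$
For rules that probe single points instead of lines, the same holds in $\mathbb{R}^2$ with $x_0=(1,0)$.
\end{theorem}

The proof is given in the Appendix. It hides the valley floor by a resisting oracle in the manner of \cite{ny}, and then applies Lemma \ref{step}.

\section{Conclusions}\label{sec5}

We determined, up to constant factors, the best worst-case rate that the projected subgradient method can attain in any dimension $n\geq4$; higher dimensions reduce to $n=4$ by adding unused variables. In the Lipschitz, strongly convex and sharp classes it is the rate of Polyak's step. The obstacle is geometric, since it persists when the problem is completely known. Replacing the scalar coefficient by a matrix, as the ellipsoid method does, solves the same problems in $O(\log(1/\varepsilon))$ iterations.

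These are worst-case statements and do not contradict the practical gains reported in \cite{ansps,sps}. They concern exact subgradients at the current iterate. They do not apply to directions that combine information from several points, as in bundle, momentum or smoothing methods.

Three questions remain open. We do not know whether Theorem \ref{main} holds in dimensions two and three. We also do not know whether it holds, with full knowledge and free subgradients, in a fixed dimension when $\Omega$ is a ball, a box or the whole space. Finally, the best power of the logarithm in Theorem \ref{single} is not determined.

\section{Appendix}\label{sec6}

{\bf Proof of Lemma \ref{lemh}.}

\begin{proof}
Write $q=q_1+q_2$, where $q_1(w)=8w_1w_2w_3/\|w\|^2$. Both functions are smooth away from the origin, and $q_i$ is positively homogeneous of degree $i$. Choose $M$ that bounds $\|\nabla^2q_1\|$ and $\|\nabla^2q_2\|$ on the unit sphere and $\|\nabla q(w)\|$ for $0<\|w\|\leq2$. Put $\delta=1/(100M)$.

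Let $\|w\|=1$. The Hessian of the norm at $w$ is $I-ww^T$. Since $\nabla q_1$ is homogeneous of degree zero, the symmetric matrix $\nabla^2q_1(w)$ annihilates $w$. Hence the Hessian of $\|w\|+\delta q_1(w)$ is positive semidefinite. The same holds for $\|w\|^2/200+\delta q_2(w)$, because $\delta M=1/100$.

By homogeneity, both Hessians are positive semidefinite at every $w\neq0$. The two functions are therefore convex on all segments that miss the origin, and by continuity on $\mathbb{R}^3$. The remaining part of $h$ is $5w_3+\|w\|^2/200$, which gives strong convexity.

For $0<\|w\|\leq2$ we have $b(w)=w/50+\delta\nabla q(w)$, so $\|b(w)\|\leq1/20$. Also $\delta|q(w)|\leq\|w\|/100$, which gives the lower bound on $h$.
\end{proof}

{\bf Proof of Theorem \ref{uncon}.}

\begin{proof}
Write $x=(s,y)$ with $y\in\mathbb{R}^2$, and let $\eta=\eta_0/\sqrt K$. The objective is
\begin{equation}\label{fH}
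f(s,y)=\eta s+H(y)+\max\{0,\ H(y)-500\eta s\},
\end{equation}
where $H$ is built during the run.

\emph{Construction of $H$.} Put $\lambda_i=1+2^{-i}$ and $\Delta_i=\lambda_i-\lambda_{i+1}$. We define cones $\kappa_i(y)=m_i+\lambda_i\|y-u_i\|$ and closed discs $D_i$ with center $u_i$ and radius $\rho_i$. We start from $m_0=0$, $u_0=0$ and $\rho_0=\eta$. The function $H_i=\max\{\kappa_0,\ldots,\kappa_i\}$ will equal $\kappa_i$ on $D_i$.

Suppose that $i$ probes have been answered. The next probed line projects onto a line or a point $\ell$ in the $y$-plane. Choose $u_{i+1}\notin\ell$ with $\|u_{i+1}-u_i\|\leq\Delta_i\rho_i/10$, and put $m_{i+1}=m_i+\Delta_i\rho_i/2$. Then, for all $y$,
$$\Big|\kappa_{i+1}(y)-\kappa_i(y)-\Delta_i\Big(\frac{\rho_i}2-\|y-u_i\|\Big)\Big|\leq\frac{\Delta_i\rho_i}5.$$
Hence $H_{i+1}=H_i$ outside $D_i$, and $H_{i+1}=\kappa_{i+1}$ where $\|y-u_i\|\leq\rho_i/4$. Choose $0<\rho_{i+1}\leq\rho_i/10$ so small that $D_{i+1}$ misses $\ell$. Then $D_{i+1}\subset D_i$ and $H_{i+1}=\kappa_{i+1}$ on $D_{i+1}$. Answer the probe using \eqref{fH} with $H_{i+1}$ in place of $H$.

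Let $H=\sup_iH_i$, $u=\lim u_i$ and $m=\lim m_i\leq\eta/2$. The function $H$ is convex and $2$-Lipschitz. It agrees with $H_i$ outside $D_i$, so all answers are correct for \eqref{fH}. The point $u$ lies in every $D_i$, so no probed line meets $\{y=u\}$. In particular, no iterate has $y=u$. Passing to the limit gives $H(u)=m$ and $H(y)\geq m+\|y-u\|$. Therefore all subgradients of $H$ at points $y\neq u$ have norm in $[1,2]$.

\emph{Analysis of the run.} Put $\tilde s=s-m/(500\eta)$, $\tilde H=H-m$ and $r=\|y-u\|$. Up to a constant, $f$ equals
$$\eta\tilde s+\tilde H(y)+\max\{0,\ \tilde H(y)-500\eta\tilde s\}\geq\eta|\tilde s|+r.$$
The left-hand side vanishes at $\tilde s=0$, $y=u$. This point is therefore the solution, and $\|x_0-x^*\|\leq2$.

A subgradient at an iterate has the form $(g_s,\sigma g')$ with $g'\in\partial H(y)$, $\sigma\in[1,2]$ and $g_s\leq\eta$. If $r>c\tilde s$, where $c=500\eta$, then $g_s=-499\eta$. With $\tau=\sigma t$ we have $r^+\geq r-2\tau$ and $r^+\geq\tau-r$.

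Let $V=\max\{\tilde s,U(\tilde s,r)\}$, with $U$ from Lemma \ref{step} and $\gamma=12500\eta^2$. If $r>c\tilde s$, then $V=U$ and part a) of that lemma applies. Otherwise $V=\tilde s$ and part b) applies. Since $V(x_0)\geq1/2$, we obtain
$$V(x_k)\geq\tfrac12(1-2\gamma)^k\geq\tfrac14,\qquad k\leq K.$$
As $f-f^*\geq\eta|\tilde s|+r\geq\eta V$, it follows that $f(x_k)-f^*\geq\eta_0/(4\sqrt K)$.

For point probes the same proof works with $y\in\mathbb{R}$, the discs being intervals.
\end{proof}

\end{document}
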